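\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\V}{\mathcal V}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\one}[1]{\mathbf 1_{\{#1\}}}

\title{Can More Credit Buy Better Work?\\ On Counterfactual Fair Credit without Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A creator who can obtain a result in at least two ways will choose the one that earns her the most credit.
Doron-Arad and Mossel proved that no credit rule satisfying efficiency, nullity, and submodularity always leads her to maximize social welfare.
We remove efficiency from this theorem: nullity and submodularity, imposed on the creator alone, already rule out every positive welfare guarantee.
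For nonnegative credit, this remains true on instances where every player adds value in every construction, and it does not rest on tie-breaking unless the creator is indifferent on all the instances in question.
We also determine the optimal welfare guarantee when the three axioms hold only approximately.
Suppose there are $n$ players besides the creator, and measure errors as fractions of the realized welfare.
If total credit lies between $\beta>0$ and $1$, null players get at most $\nu$, and submodularity holds up to $\eta$, then the optimal guarantee is $(\eta+\nu)/(\beta-\eta-n\nu)$ when $2\eta+(n+1)\nu<\beta$, and is $1$ otherwise.
\end{abstract}

Whoever chooses how to obtain a result also chooses whose work to rely on.
A model can be trained on a colleague's data or on newly collected data.
The prime number theorem can be proved through Riemann's zeta function or by elementary means.
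The route that serves the community best need not be the one in which the creator's own part is largest, so a rule for sharing credit also influences which work gets done.

Doron-Arad and Mossel~\cite{DM} modeled this choice by extending the framework of Shapley~\cite{Shapley} so that credit may depend on routes that were not taken.
They showed that three fairness axioms together are incompatible with incentives to maximize welfare.
\emph{Efficiency} says that the credits add up to the value produced, \emph{nullity} says that a player who never contributes gets nothing, and \emph{submodularity} is a weakening of additivity.
Their theorem leaves two natural ways out.
First, citations and reputation do not come from a fixed budget. Can we restore incentives by handing out more credit, or less, than the value produced?
Second, we may be content with a rule that is only nearly fair. How much welfare does a given amount of unfairness buy?

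We answer both questions, for any number of players and any finite set of at least two routes.
The first way out is closed. Nullity and submodularity alone allow the creator to maximize her credit while producing an arbitrarily small fraction of the optimal welfare (Theorem~\ref{thm:main}).
This settles exactly which combinations of the axioms in~\cite{DM} are compatible with incentives (Corollary~\ref{cor:subsets}).
The second way out is open, and we find its exact price when errors are measured relative to the realized welfare (Theorem~\ref{thm:price}).
For example, under exact efficiency and nullity, an error of $\eta\le1/2$ in submodularity buys a guarantee of $\eta/(1-\eta)$ and no more.
After reviewing earlier work, we set up the model and then give the results with their proofs.

\subsection*{Related work}
The closest work is~\cite{DM}, whose model and exact axioms we use.
Its main theorem says that efficiency and submodularity force credit to ignore counterfactual routes, whereas nullity and incentive compatibility force credit to depend on them.
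Without efficiency the first implication fails, and the instance used there ceases to be a counterexample (Observation~\ref{obs:hard}). Our Theorem~\ref{thm:main} therefore needs a different argument.
The impossibility half of Theorem~\ref{thm:price} does follow the argument of~\cite{DM}, with error terms added. The main work in that theorem is the matching rule.

Submodularity with equality is the transfer axiom of Dubey~\cite{Dubey}, which Einy~\cite{Einy} used to characterize the Shapley value on lattices of monotone games.
Our matching rule uses the standard slicing of a monotone game into level sets, the marginal vectors underlying random-order values~\cite{Weber}, and mixing with equal division, as in egalitarian Shapley values~\cite{Joosten,BFJ}.
In team production, budget balance obstructs efficient effort, and giving it up restores incentives~\cite{Holmstrom}; see also~\cite{Groves}. Theorem~\ref{thm:main} shows that this remedy is unavailable here.
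Recent work on data attribution finds other incentive failures, arising from false identities~\cite{BD} and from post-training by a model developer~\cite{Keating}. Those results concern different models.

\subsection*{Model and Definitions}
We follow~\cite{DM}. The players are $N=\{0,1,\ldots,n\}$, where $n\ge1$ and player $0$ is the \emph{creator}. We write $[k]=\{1,\ldots,k\}$ and $[0]=\varnothing$.
The creator picks a \emph{realized} construction $r$ from a finite nonempty set $X$.
A \emph{value function} is a map $v:2^N\times X\to\mathbb R_{\ge0}$ such that, for each $x\in X$, we have $v(\varnothing,x)=0$ and $v(S,x)\le v(T,x)$ whenever $S\subseteq T$.
The set $\V$ of value functions is closed under the pointwise sum $v+w$, maximum $v\vee w$, and minimum $v\wedge w$.
The \emph{welfare} of $x$ is $v(N,x)$, and $\OPT(v)=\max_{x\in X}v(N,x)$.
The restriction of $v$ to a construction $y$ is $v_y(S,x)=v(S,x)\one{x=y}$, so that $v=\sum_{y\in X}v_y$.

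For $i\notin S$, let $\Delta_iv(S,x)=v(S\cup\{i\},x)-v(S,x)$. The set of \emph{influential} players is
\[
I(v)=\{i\in N:\ \Delta_iv(S,x)>0\text{ for some }x\in X\text{ and }S\subseteq N\setminus\{i\}\},
\]
and all other players are \emph{null} in $v$.
Since marginal contributions are nonnegative and $(v\vee w)+(v\wedge w)=v+w$, we have
\begin{equation}\label{eq:union}
I(v\vee w)\cup I(v\wedge w)=I(v+w)=I(v)\cup I(w).
\end{equation}

\paragraph{Axioms.}
A \emph{credit rule} is a map $\phi:\V\times X\to\mathbb R_{\ge0}^N$.
The axioms of efficiency, nullity, additivity, and submodularity require, for all $v,w\in\V$, $r\in X$, and $i\in N$,
\begin{gather}
\textstyle\sum_{j\in N}\phi_j(v,r)=v(N,r),\tag{E}\\
i\notin I(v)\implies\phi_i(v,r)=0,\tag{N}\\
\phi_i(v+w,r)=\phi_i(v,r)+\phi_i(w,r),\tag{A}\\
\phi_i(v\vee w,r)+\phi_i(v\wedge w,r)\le\phi_i(v,r)+\phi_i(w,r).\tag{SM}
\end{gather}
Axiom (A) implies (SM) with equality.
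Symmetry (S) requires $\phi_i(v,r)=\phi_j(v,r)$ whenever $\Delta_iv(S,x)=\Delta_jv(S,x)$ for all $x\in X$ and $S\subseteq N\setminus\{i,j\}$.
A simple rule satisfying (E), (N), and (A) is the marginal vector
\[
\mu_0(v,r)=v(\{0\},r),\qquad \mu_i(v,r)=\Delta_iv(\{0\}\cup[i-1],r)\quad(i\in[n]).
\]

\paragraph{Incentives and welfare guarantees.}
The creator's \emph{best responses} and the \emph{welfare guarantee} of $\phi$ are
\[
B_\phi(v)=\arg\max_{r\in X}\phi_0(v,r),\qquad
\rho(\phi)=\inf\left\{\frac{v(N,b)}{\OPT(v)}:\ v\in\V,\ 0\in I(v),\ b\in B_\phi(v)\right\}.
\]
The rule is \emph{incentive compatible} (IC) if $\rho(\phi)=1$, that is, if every best response of an influential creator maximizes welfare.

\paragraph{Collaborative value functions.}
Let
\[
\V_0=\{v\in\V:\ v(\{0\},x)=0\text{ for all }x\in X\}
\]
be the value functions in which the creator can produce nothing without others.
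We call $v\in\V_0$ \emph{collaborative} if all its remaining marginal contributions are positive: $\Delta_iv(S,x)>0$ for all $x\in X$, $i\in N$, and $S\subseteq N\setminus\{i\}$ with $(i,S)\ne(0,\varnothing)$.
In the counterexample of~\cite{DM}, the creator contributes nothing to the optimal constructions. A collaborative value function excludes this, since every player contributes to every construction.

\subsection*{Results}
The main theorem places no bound on the total credit, and assumes nothing about the credit of players $1,\ldots,n$.

\begin{theorem}\label{thm:main}
Suppose $m=|X|\ge2$. Let $\phi$ be a credit rule satisfying \textnormal{(N)} and \textnormal{(SM)} for player $0$, and let $0<\varepsilon<1$.
\begin{enumerate}
\item There are $v\in\V$ with $0\in I(v)$ and an ordering $x_1,\ldots,x_m$ of $X$ such that
\[
(\forall k<m)\qquad \phi_0(v,x_k)\ge\phi_0(v,x_{k+1})\quad\text{and}\quad 0<v(N,x_k)<\varepsilon\,v(N,x_{k+1}).
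\]
\item Either $B_\phi(v)=X$ for every collaborative $v$, or there is a collaborative $v$ such that
\[
(\forall b\in B_\phi(v))\qquad v(N,b)<\varepsilon\OPT(v).
\]
\end{enumerate}
In particular, $\rho(\phi)=0$, and \textnormal{(N)} and \textnormal{(SM)} alone preclude \textnormal{(IC)}.
\end{theorem}

Part (1) says that credit and welfare can rank the constructions in opposite orders, up to ties in credit.
Part (2) shows that the guarantee is zero even on collaborative value functions: in the first alternative, every construction is a best response, however poor.
It also shows that favorable tie-breaking helps only if the creator's choice never affects her credit on these functions.
That exception is unavoidable, since $\phi(v,r)=\sum_{x\in X}\mu(v,x)$ satisfies (N) and (A).

Without (E), the creator's credit may depend on counterfactual constructions. The key step is that on $\V_0$ this dependence is a sum of separate terms, one for each construction.

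\begin{lemma}\label{lem:sum}
Let $f:\V\to\mathbb R$ satisfy $f(v\vee w)+f(v\wedge w)\le f(v)+f(w)$ for all $v,w\in\V$, and $f(v)=0$ whenever $0\notin I(v)$. Then
\[
(\forall v\in\V_0)\qquad f(v)=\sum_{x\in X}f(v_x).
\]
\end{lemma}

\begin{proof}
By induction, it suffices to prove $f(v+w)=f(v)+f(w)$ for $v,w\in\V_0$ such that, for every $x\in X$, at least one of $v(\cdot,x)$ and $w(\cdot,x)$ is identically zero.
For such a pair, $v\vee w=v+w$ and $v\wedge w=0$. As $f(0)=0$, this gives $f(v+w)\le f(v)+f(w)$.

For the reverse inequality, give every coalition the creator's help for free:
\[
\bar v(S,x)=v(S\cup\{0\},x),\qquad \bar w(S,x)=w(S\cup\{0\},x).
\]
Both functions are monotone, and they vanish at $S=\varnothing$ because $v,w\in\V_0$. Hence $\bar v,\bar w\in\V$.
The creator is null in $\bar v$, in $\bar w$, and in $\bar v+\bar w$, so $f$ vanishes on all three.
Moreover, $\bar v\ge v$, and $\bar v(\cdot,x)=0$ whenever $v(\cdot,x)=0$; the same holds for $w$. Therefore
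\[
\begin{aligned}
(v+w)\vee\bar v&=\bar v+w,&\qquad (v+w)\wedge\bar v&=v,\\
(\bar v+w)\vee\bar w&=\bar v+\bar w,&\qquad (\bar v+w)\wedge\bar w&=w.
\end{aligned}
\]
Submodularity applied to these two pairs yields
\[
f(\bar v+w)+f(v)\le f(v+w)\qquad\text{and}\qquad f(w)\le f(\bar v+w).
\]
Together they give $f(v)+f(w)\le f(v+w)$.
\end{proof}

For part (2), we also need constructions of roughly prescribed welfare to which everyone contributes, but which earn the creator almost nothing.
We do not assume that $\phi$ is continuous, so this requires an argument.
For $y\in X$ and $0<a\le b$, define $g^y_{a,b}\in\V_0$ by
\[
g^y_{a,b}(S,x)=\one{x=y}\cdot\frac{|S\setminus\{0\}|}{n}\cdot
\begin{cases}b,&0\in S,\\ a,&0\notin S.\end{cases}
\]
The welfare of $y$ is $b$. If $a=b$, the creator is null. If $a<b$, then $\Delta_ig^y_{a,b}(S,y)>0$ whenever $(i,S)\ne(0,\varnothing)$.

\begin{lemma}\label{lem:thin}
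Let $\phi$ be a credit rule satisfying \textnormal{(N)} and \textnormal{(SM)} for player $0$.
For all $y\in X$ and $L,\tau>0$, there are $L\le a<b\le2L$ such that $\phi_0(g^y_{a,b},r)<\tau$ for every $r\in X$.
\end{lemma}

\begin{proof}
Put $F(a,b)=\sum_{r\in X}\phi_0(g^y_{a,b},r)$.
For $a\le s\le b$, we have $g^y_{a,b}\wedge g^y_{s,s}=g^y_{a,s}$ and $g^y_{a,b}\vee g^y_{s,s}=g^y_{s,b}$.
Since $F(s,s)=0$ by (N), axiom (SM) gives
\[
F(a,s)+F(s,b)\le F(a,b).
\]
Cut $[L,2L]$ into $k$ intervals of equal length. By repeated use of this inequality, one of them, say $[a,b]$, has $F(a,b)\le F(L,2L)/k$.
For large $k$ this is less than $\tau$. Credit is nonnegative, so each summand of $F(a,b)$ is also less than $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Applying Lemma~\ref{lem:sum} to $\phi_0(\cdot,r)$ gives
\begin{equation}\label{eq:sum}
(\forall v\in\V_0)\,(\forall r\in X)\qquad \phi_0(v,r)=\sum_{x\in X}\phi_0(v_x,r).
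\end{equation}

For (1), fix $y\in X$ and let $u(S,x)=\one{x=y,\ \{0,1\}\subseteq S}$.
Order $X$ so that $\phi_0(u,x_1)\ge\cdots\ge\phi_0(u,x_m)$, and let $j$ be the index with $x_j=y$. Define
\[
v(S,x_k)=\begin{cases}\one{\{0,1\}\subseteq S},&k=j,\\ (2/\varepsilon)^{k-j}\,\one{1\in S},&k\ne j.\end{cases}
\]
Then $v\in\V_0$, $0\in I(v)$, and $v_y=u$. The creator is null in $v_x$ for every $x\ne y$.
By \eqref{eq:sum} and (N), we get $\phi_0(v,r)=\phi_0(u,r)$ for every $r\in X$.
Since $v(N,x_k)=(2/\varepsilon)^{k-j}$ for all $k$, part (1) follows.

For (2), suppose that $\phi_0(u,\cdot)$ is not constant for some collaborative $u$.
By \eqref{eq:sum}, there is $y\in X$ for which $\phi_0(u_y,\cdot)$ is not constant. Choose $z,z'\in X$ with
\[
\gamma=\phi_0(u_y,z')-\phi_0(u_y,z)>0.
\]
We keep $u_y$ and replace the other constructions so that $z$ becomes by far the best.
Set $L_z=3\ell/\varepsilon$ and $L_x=\ell$ for $x\ne z$, where $\ell>0$ is chosen so that $L_y=u(N,y)$.
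For each $x\ne y$, Lemma~\ref{lem:thin} gives $L_x\le a_x<b_x\le2L_x$ such that $\phi_0(g^x_{a_x,b_x},r)<\gamma/m$ for all $r\in X$. Let
\[
v=u_y+\sum_{x\ne y}g^x_{a_x,b_x}.
\]
This function is collaborative, and $L_x\le v(N,x)\le2L_x$ for every $x\in X$.
By \eqref{eq:sum} and nonnegativity,
\[
\phi_0(v,z)<\phi_0(u_y,z)+\gamma=\phi_0(u_y,z')\le\phi_0(v,z').
\]
Hence $z\notin B_\phi(v)$, and every $b\in B_\phi(v)$ satisfies $v(N,b)\le2\ell<\varepsilon L_z\le\varepsilon\OPT(v)$.
\end{proof}

The proof of part (1) never uses the sign of $\phi_0$, so that part holds even if the creator can be fined.
It also holds with the inequality in (SM) reversed, by applying Lemma~\ref{lem:sum} to $-\phi_0(\cdot,r)$.

\paragraph{Which axioms can be kept.}
Theorem~\ref{thm:main} accounts for every conflict between the five axioms and (IC).

\begin{corollary}\label{cor:subsets}
Suppose $|X|\ge2$. A subset of the axioms \textnormal{(E)}, \textnormal{(N)}, \textnormal{(A)}, \textnormal{(SM)}, \textnormal{(S)} is satisfied by some \textnormal{(IC)} credit rule if and only if it omits \textnormal{(N)} or omits both \textnormal{(A)} and \textnormal{(SM)}.
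\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{thm:main}, since (A) implies (SM).
For sufficiency, dividing $v(N,r)$ equally among all players satisfies (E), (A), (SM), (S), and (IC).
Dividing it equally among $I(v)$, and paying nothing when $I(v)=\varnothing$, satisfies (E), (N), and (IC)~\cite[Observation~1]{DM}.
The latter rule also satisfies (S). Indeed, the premise of (S) says that swapping $i$ and $j$ preserves $v$, so either both are influential or neither is.
\end{proof}

\paragraph{The price of approximate fairness.}
We now allow each axiom an error proportional to the realized welfare.
For $0<\beta\le1$ and $\nu,\eta\ge0$, consider the following requirements, for all $v,w\in\V$, $r\in X$, and $i\in N$:
\begin{gather}
\textstyle\beta\,v(N,r)\le\sum_{j\in N}\phi_j(v,r)\le v(N,r),\tag{E$_\beta$}\label{ax:Eb}\\
i\notin I(v)\implies\phi_i(v,r)\le\nu\,v(N,r),\tag{N$_\nu$}\label{ax:Nn}\\
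\phi_i(v\vee w,r)+\phi_i(v\wedge w,r)\le\phi_i(v,r)+\phi_i(w,r)+\eta\,(v\vee w)(N,r),\tag{SM$_\eta$}\label{ax:SMe}\\
|\phi_i(v+w,r)-\phi_i(v,r)-\phi_i(w,r)|\le\eta\,(v+w)(N,r).\tag{A$_\eta$}\label{ax:Ae}
\end{gather}

\begin{theorem}\label{thm:price}
Suppose $|X|\ge2$, $0<\beta\le1$, and $\nu,\eta\ge0$.
The maximum of $\rho(\phi)$ over credit rules satisfying \eqref{ax:Eb}, \eqref{ax:Nn}, and \eqref{ax:SMe} is
\[
\rho^*=\begin{cases}
\dfrac{\eta+\nu}{\beta-\eta-n\nu},&2\eta+(n+1)\nu<\beta,\\[2ex]
1,&2\eta+(n+1)\nu\ge\beta.
\end{cases}
\]
The maximum is the same if \eqref{ax:Ae} is required instead of, or in addition to, \eqref{ax:SMe}.
\end{theorem}

The impossibility of~\cite{DM} is the case $\beta=1$ and $\eta=\nu=0$.
Under exact efficiency and nullity, (IC) is achievable if and only if $\eta\ge1/2$, whatever the numbers of players and constructions.
The theorem also shows that neither axiom of Theorem~\ref{thm:main} can be relaxed in this way: if $\eta+\nu>0$, then (IC) is achievable for a small enough $\beta$.

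To attain $\rho^*$, we need an (IC) rule that satisfies (E) and (N) and violates submodularity by at most one half.
Equal division among influential players does not suffice when $n\ge2$.
To see this, let $v(S,r)=w(S,r)=\one{0\in S}$, and for $x\ne r$ let $v(S,x)=\one{0\in S\text{ or }S=[n]}$ and $w(S,x)=\one{0\in S}+\one{S=N}$.
Then $I(v\wedge w)=\{0\}$, while all players are influential in $v$, $w$, and $v\vee w$. The error for the creator is therefore $n/(n+1)$.
The next lemma gives a suitable rule.

\begin{lemma}\label{lem:half}
There is a credit rule $H$ satisfying \textnormal{(E)}, \textnormal{(N)}, \textnormal{(SM$_{1/2}$)}, and \textnormal{(A$_{1/2}$)} such that $H_0(v,r)=v(N,r)/2$ whenever $\{0\}\subsetneq I(v)$.
\end{lemma}

\begin{proof}
Fix $r\in X$ and abbreviate $u(S,r)$ to $u(S)$ for $u\in\V$. The set $I(u)$ still refers to all constructions.
We split each level $t\in(0,u(N)]$ equally between two recipients $p(u,t)$ and $q(u,t)$, who may coincide. The first is defined as follows.
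\begin{enumerate}
\item[(a)] If $u(\{0\})<t$, then $p(u,t)$ is the least $k\in[n]$ with $u(\{0\}\cup[k])\ge t$.
\item[(b)] If $u(\{0\})\ge t$ and $u([n])\ge t$, then $p(u,t)$ is the least $k\in[n]$ with $u([k])\ge t$.
\item[(c)] If $u(\{0\})\ge t>u([n])$, then $p(u,t)$ is the least element of $I(u)\setminus\{0\}$, or $0$ if this set is empty.
\end{enumerate}
The second is $q(u,t)=0$ if $0\in I(u)$, and $q(u,t)=p(u,t)$ otherwise.
For $t>u(N)$, set $p(u,t)=q(u,t)=\infty$. Both are step functions of $t$, and we define
\[
H_i(u,r)=\frac12\int_0^\infty\bigl(\one{p(u,t)=i}+\one{q(u,t)=i}\bigr)\,dt.
\]
For $0<t\le u(N)$, both recipients belong to $I(u)$, so (E) and (N) hold.
If $\{0\}\subsetneq I(u)$, then at these levels $q(u,t)=0$ and $p(u,t)\ne0$. Hence $H_0(u,r)=u(N)/2$.

\medskip
We next prove (SM$_{1/2}$). Fix $v,w\in\V$, $i\in N$, and $t>0$. Write $J=v\vee w$ and $M=v\wedge w$, omit $t$ from $p$ and $q$, and put
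\[
\begin{aligned}
P&=\one{p(J)=i}+\one{p(M)=i}-\one{p(v)=i}-\one{p(w)=i},\\
Q&=\one{q(J)=i}+\one{q(M)=i}-\one{q(v)=i}-\one{q(w)=i}.
\end{aligned}
\]
Both vanish when $t>J(N)$, so it suffices to show $P+Q\le1$ and integrate. Up to exchanging $v$ and $w$, there are three cases.

\emph{Case 1: $v(\{0\})<t$ and $w(\{0\})<t$.}
For each $u\in\{v,w,J,M\}$, the value $p(u)$ is the least $k\in[n]$ with $u(\{0\}\cup[k])\ge t$, or $\infty$ if there is none.
By monotonicity, $p(J)=\min\{p(v),p(w)\}$ and $p(M)=\max\{p(v),p(w)\}$. Hence $P=0$.
Suppose that $Q=2$. Then $q(J)=q(M)=i$, neither $q(v)$ nor $q(w)$ equals $i$, and $t\le M(N)$.
If $i=0$, then $0\in I(J)$. By \eqref{eq:union}, the creator is influential in $v$ or in $w$, so $q(v)=0$ or $q(w)=0$, a contradiction.
If $i\ne0$, then the creator is null in $J$ and $M$, and by \eqref{eq:union} also in $v$ and $w$. Then $q=p$ on all four functions and $Q=P=0$, again a contradiction.

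\emph{Case 2: $v(\{0\})\ge t$ and $w(\{0\})\ge t$.}
Here $q=0$ on all four functions, so $Q=0$.
It suffices to show that $p(J)=p(M)=i$ implies $i\in\{p(v),p(w)\}$.
If $J$ falls under (b), then $J([i])\ge t>J([i-1])$. One of $v$ and $w$ satisfies the same two inequalities, and its first recipient is $i$.
Otherwise, all four functions fall under (c).
If $i=0$, then \eqref{eq:union} gives $I(v)\setminus\{0\}=\varnothing$, so $p(v)=0$.
If $i\ne0$, then \eqref{eq:union} shows that $i$ is the least element of $(I(v)\cup I(w))\setminus\{0\}$, so $p(v)=i$ or $p(w)=i$.

\emph{Case 3: $v(\{0\})\ge t>w(\{0\})$.}
Here $q(J)=q(v)=0$. Also,
\begin{equation}\label{eq:case3}
(\forall S\subseteq[n])\qquad M(\{0\}\cup S)\ge t\iff w(\{0\}\cup S)\ge t,
\end{equation}
so $p(M)=p(w)$. Consequently,
\[
P+Q=\bigl(\one{p(J)=i}-\one{p(v)=i}\bigr)+\bigl(\one{q(M)=i}-\one{q(w)=i}\bigr).
\]
Suppose that this equals $2$. Then $p(J)=q(M)=i$, $p(v)\ne i$, $q(w)\ne i$, and $t\le M(N)\le w(N)$.
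If $i=0$, then $q(w)\ne0$ means that the creator is null in $w$. Thus $J([n])\ge w([n])=w(N)\ge t$, so $J$ falls under (b) and $p(J)\ne0$, a contradiction.
If $i\ne0$, then the creator is null in $M$. For every $S\subseteq[n]$ with $w(S)\ge t$, \eqref{eq:case3} gives
\[
v(S)\ge M(S)=M(\{0\}\cup S)\ge t.
\]
Hence $J$ and $v$ reach level $t$ on the same subsets of $[n]$.
Since $v([n])\ge M([n])=M(N)\ge t$, both fall under (b). Therefore $p(J)=p(v)$, a contradiction. This proves (SM$_{1/2}$).

\medskip
It remains to prove (A$_{1/2}$). Let $W=(v+w)(N)$.
For $i\ne0$, put $R_i(u)=H_i(u,r)-\mu_i(u,r)/2$. Clause (a) selects $i$ on an interval of length $\mu_i(u,r)$.
If $0\notin I(u)$, only this clause occurs and $q=p$, so $R_i(u)=\mu_i(u,r)/2$.
If $0\in I(u)$, then $q$ never selects $i$, so $0\le R_i(u)\le u(\{0\})/2$.
In both cases $0\le R_i(u)\le u(N)/2$.
Thus $R_i(v+w)$ and $R_i(v)+R_i(w)$ both lie in $[0,W/2]$, and the bound follows because $\mu$ is additive.

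For $i=0$, use $I(v+w)=I(v)\cup I(w)$.
If this set omits $0$, then $H_0$ vanishes on $v$, $w$, and $v+w$.
If it equals $\{0\}$, then $H_0(u,r)=u(N)$ on all three functions, by (E) and (N).
Otherwise, $H_0(v+w,r)=W/2$, while $H_0(v,r)+H_0(w,r)\in[0,W]$. In each case the error is at most $W/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
We first show that no rule exceeds $\rho^*$. We may assume $2\eta+(n+1)\nu<\beta$, so that $0\le\rho^*<1$.
Fix $\delta\in(\rho^*,1)$ and $b\in X$, and take the instance of~\cite{DM},
\begin{equation}\label{eq:DM}
v(S,x)=\delta\one{x=b,\ 0\in S}+\one{x\ne b,\ 1\in S}.
\end{equation}
For any $r\in X$, the function $v-v_r\in\V$ has zero welfare at $r$, so $\phi(v-v_r,r)=0$ by \eqref{ax:Eb} and nonnegativity.
The functions $v_r$ and $v-v_r$ have maximum and sum equal to $v$, and minimum equal to $0$. Hence either of \eqref{ax:SMe} and \eqref{ax:Ae} gives
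\[
(\forall i\in N)\qquad\phi_i(v,r)\le\phi_i(v_r,r)+\eta\,v(N,r).
\]
For $r\ne b$, the creator is null in $v_r$, so $\phi_0(v,r)\le\nu+\eta$.
Player $1$ is null in $v_b$, so $\phi_1(v,b)\le(\nu+\eta)\delta$.
Players $2,\ldots,n$ are null in $v$ itself, so each gets at most $\nu\delta$ at $b$. By \eqref{ax:Eb},
\[
\phi_0(v,b)\ge(\beta-\eta-n\nu)\delta>\eta+\nu.
\]
Thus $B_\phi(v)=\{b\}$ and $\rho(\phi)\le\delta$. Letting $\delta$ decrease to $\rho^*$ gives the bound.

We now attain $\rho^*$. If $2\eta+(n+1)\nu>\beta$, scale $\eta$ and $\nu$ down by a common factor until equality holds. This only strengthens the axioms and leaves $\rho^*=1$.
We may therefore assume that $\kappa=\beta-2\eta-(n+1)\nu$ is nonnegative. With $H$ from Lemma~\ref{lem:half}, define
\[
\phi_i(v,r)=\nu\,v(N,r)+2\eta\,H_i(v,r)+\kappa\,\mu_i(v,r).
\]
The credits sum to $\beta\,v(N,r)$, and a null player gets $\nu\,v(N,r)$.
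The first and third terms are additive, so Lemma~\ref{lem:half} gives both \eqref{ax:SMe} and \eqref{ax:Ae}.

Let $U=\eta+\nu+\kappa=\beta-\eta-n\nu$. Since $\beta>0$, we have $U>0$.
If $I(v)=\{0\}$, then $\phi_0(v,r)=(U+\eta)\,v(N,r)$, and every best response is optimal.
If $\{0\}\subsetneq I(v)$, then
\[
(\forall r\in X)\qquad(\eta+\nu)\,v(N,r)\le\phi_0(v,r)\le U\,v(N,r).
\]
Comparing any $b\in B_\phi(v)$ with an optimal construction gives $U\,v(N,b)\ge(\eta+\nu)\OPT(v)$.
Hence $\rho(\phi)\ge(\eta+\nu)/U=\rho^*$.
\end{proof}

Theorem~\ref{thm:price} does not impose (S), and the rule above need not satisfy it. We do not determine the optimal guarantee when exact symmetry is also required.

\paragraph{Where dropping efficiency helps.}
In the hard instances of Theorem~\ref{thm:main}, the creator produces nothing alone, and she may add little to the optimal construction.
Both features are needed. If either is excluded, a rule without (E) can align her incentives exactly.

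\begin{observation}\label{obs:hard}
Suppose $|X|\ge2$ and $0<\theta\le1$. For each of the following classes, some credit rule satisfies \textnormal{(N)} and \textnormal{(SM)} on all of $\V$ and has only welfare-maximizing best responses on that class:
\begin{enumerate}
\item the class $\V\setminus\V_0$, which contains the instance \eqref{eq:DM};
\item the class of $v\in\V$ with $\Delta_0v([n],x)\ge\theta\,v(N,x)$ for some welfare-maximizing $x$.
\end{enumerate}
\end{observation}

\begin{proof}
In both cases let $\phi_i=0$ for $i\ne0$.
Since $\vee$ and $\wedge$ act pointwise, a submodular function of two entries of $v$ is submodular on $\V$, and so is a sum of such functions.

For (1), define
\[
\phi_0(v,r)=\sum_{x\in X}\ \sum_{y\ne r}\frac{v(\{0\},x)}{1+v(N,y)}.
\]
This is nonnegative and vanishes when the creator is null.
The function $(s,z)\mapsto s/(1+z)$ has a negative mixed derivative on $\mathbb R_{\ge0}^2$, so (SM) holds.
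We can write $\phi_0(v,r)=C-\sigma/(1+v(N,r))$, where $\sigma=\sum_xv(\{0\},x)$ and $C$ does not depend on $r$.
If $v\notin\V_0$, then $\sigma>0$, so credit and welfare have the same maximizers.

For (2), write $d_x=\Delta_0v([n],x)$ and $s^+=\max\{s,0\}$, and define
\[
\phi_0(v,r)=d_r+\sum_{x\ne r}\bigl(d_x-\theta\,v(N,x)\bigr)^+.
\]
Again this is nonnegative and vanishes when the creator is null.
The term $d_r$ is additive in $v$. Each other term equals $\bigl((1-\theta)v(N,x)-v([n],x)\bigr)^+$, which is submodular in its two entries because $s^+$ is convex and $1-\theta\ge0$.
Finally,
\[
\phi_0(v,r)=\min\{d_r,\ \theta\,v(N,r)\}+\sum_{x\in X}\bigl(d_x-\theta\,v(N,x)\bigr)^+,
\]
and the last sum does not depend on $r$.
For $v$ in the class, the first term attains the value $\theta\OPT(v)$. It is strictly smaller at every construction that does not maximize welfare.
\end{proof}

\end{document}
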